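# The Critical Set of a Discrete Two-Phase Problem and Monotone Multigrid in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic speed of monotone multigrid methods for two-phase problems is governed by the critical nodes, at which the discrete solution equals the phase change threshold. We ask how many such nodes there are and how they are arranged. We consider the Laplacian on uniform grids in the unit cube and an interface on which the gradient of the solution does not vanish. The nodal thresholds are randomly perturbed by a fixed, arbitrarily small multiple of the mesh size $h$. If the interface has irrational normals almost everywhere, then $h$ times the number of critical nodes converges in mean square to an explicit surface integral. In this case, with probability tending to one, the standard monotone multigrid method has asymptotic contraction number $1-\Theta(h^{1/2})$ in the energy norm. The asymptotic contraction number of the truncated method is bounded away from one, independently of $h$, with probability at least $1-h^2$.

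**Key words:** variational inequalities of the second kind, multigrid methods, Stefan problem, smoothed analysis

**AMS (MOS) subject classifications:** 65N55, 65N30, 65K15

# Chapter 1. Introduction

Let $\Omega=(0,1)^3$, $f\in L^\infty(\Omega)$ and $\theta_0\in\mathbb R$. We denote by $u\in H_0^1(\Omega)$ the minimizer of
$$\mathcal J(v)+\int_\Omega\Phi(v-\theta_0)\,dx,\qquad \mathcal J(v)=\tfrac12a(v,v)-\int_\Omega fv\,dx,\tag{1.1}$$
where $a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$ and
$$\Phi(z)=\tfrac12a_1z_-^2-s_1z_-+\tfrac12a_2z_+^2+s_2z_+ .$$
Here $z_-=\min\{z,0\}$, $z_+=\max\{z,0\}$ and $a_i,s_i\ge0$. The jump $L=s_1+s_2$ of $\Phi'$ is assumed to be positive.

The minimizer satisfies $-\Delta u+\xi^*=f$ with $\xi^*\in\partial\Phi(u-\theta_0)$. By odd reflection and elliptic regularity, $u\in W^{2,q}(\Omega)$ for all $q<\infty$, so that $u\in C^{1,1/2}(\overline\Omega)$. We use two conditions on the interface $\Gamma=\{u=\theta_0\}$.

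**(A1)** $\theta_0\ne0$, $\Gamma\neq\emptyset$, and $\nabla u\ne0$ on $\Gamma$.

**(A2)** The points of $\Gamma$ at which $\nabla u$ is parallel to an integer vector form a set of area zero.

Under (A1), $\Gamma$ is a compact $C^1$ surface in $\Omega$. Condition (A2) holds, for example, if $\Gamma$ is $C^2$ and its Gaussian curvature is non-zero almost everywhere.

Let $\mathcal T_k$, $k=1,\dots,j$, be the Kuhn triangulation of the dyadic cubes of side $h_k=2^{-k}$. These closed cubes are called *cubes of level $k$*. The interior nodes $\mathcal N_k$ carry the nodal basis $\lambda_p^{(k)}$ of the piecewise linear finite element space $\mathcal S_k\subset H_0^1(\Omega)$. We write $h=h_j$. The discrete solution $u_j\in\mathcal S_j$ minimizes
$$\mathcal J(v)+h^3\sum_{p\in\mathcal N_j}\Phi(v(p)-\theta_p),\tag{1.2}$$
and its *critical set* is
$$\mathcal N^\bullet=\{p\in\mathcal N_j\mid u_j(p)=\theta_p\}.$$

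For $\theta_p=\theta_0$, this is the discretization for which Kornhuber [9] constructed the standard and the truncated monotone multigrid method. For non-degenerate problems, both eventually become linear iterations, with error operators $E_{\rm std}$ and $E_{\rm trc}$. The standard method then loses every coarse grid function that does not vanish on $\mathcal N^\bullet$. The truncated method keeps such functions and cuts holes into them.

In [9], the critical set is treated like the contact set of an obstacle problem [8]. But a contact set typically approximates a region, whereas here $u$ crosses the threshold transversally, and it is not evident that any node should be critical. *What does the critical set of a two-phase problem look like, and what does it cost the two methods?*

We answer this question in the sense of smoothed analysis [15]. Fix $\sigma>0$, however small. The thresholds $\theta_p$ are called *admissible* if they lie in $[\theta_0-\sigma h,\theta_0+\sigma h]$. They are called *random* if they are independent and uniformly distributed in this interval. Under (A1), all admissible thresholds give errors of order $h$ in $L^\infty$ and in $H^1$ (Lemma 2.1).

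For random thresholds and under (A1) and (A2), Theorem 2.1 gives
$$h\,\#\mathcal N^\bullet\;\longrightarrow\;WL\int_\Gamma\frac{dS}{|\nabla u|}\qquad\text{in mean square}.\tag{1.3}$$
Here $W=0.2527\ldots$ is the value at the origin of the Green's function of $\mathbb Z^3$, computed by Watson [16]. The limit does not depend on $\sigma$.

Thus a fraction of order $h$ of the nodes along $\Gamma$ is critical, and we show that these nodes are spread out at the scale $h^{1/2}$. Each has capacity about $h/W$, so the sum of their capacities is of order one. This is the borderline scaling of Cioranescu and Murat [5], produced here by the discretization itself.

For random thresholds, Theorems 3.1 and 3.2 then give
$$\|E_{\rm trc}\|\le1-c,\qquad\qquad 1-Ch^{1/2}\le\|E_{\rm std}\|\le1-ch^{1/2}\tag{1.4}$$
in the energy norm of the reduced linear problem. The first estimate needs only (A1) and holds with probability at least $1-h^2$. The lower bound needs (A1) and (A2) and holds with probability tending to one. The last bound holds under (A1) for all admissible thresholds, including $\theta_p=\theta_0$.

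The bound $1-c(j+1)^{-3}$ of [8, 9] is the same for both methods and is confined to two dimensions. It rests on work of Kornhuber and Yserentant [10], whose level-independent estimates need a thick constrained set. For general sets in three dimensions, estimates of this kind deteriorate exponentially in $j$; see also the survey [6]. Global rates for obstacle problems were obtained by Badea [1]. Park [14] recently derived sharp mesh-dependent bounds, including three dimensions, for the worst case over all loads and initial iterates.

The asymptotic advantage of truncation has been observed repeatedly [7, 8, 9]. We know of no earlier proof of it for two-phase problems, and of no earlier description of their critical sets.

The critical set is studied in Chapter 2 and the multigrid methods in Chapter 3. Chapter 4 contains an application and states the limits of the results. Constants $c,C>0$ may depend on $f,\Phi,\theta_0,\sigma$, but not on $j$ or on the admissible thresholds.

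# Chapter 2. The Critical Set

We assume (A1) unless otherwise stated. On Kuhn triangulations, $\int\lambda_p^{(k)}dx=h_k^3$ and $a(v,\lambda_p^{(j)})=-h^3\Delta_hv(p)$ for $v\in\mathcal S_j$, where $\Delta_h$ is the seven-point Laplacian. Hence $u_j$ is characterized by
$$-\Delta_hu_j(p)+\xi(p)=h^{-3}\!\int_\Omega f\lambda_p^{(j)}dx,\qquad \xi(p)\in\partial\Phi(u_j(p)-\theta_p),\quad p\in\mathcal N_j .\tag{2.1}$$
Following [9], we call (1.2) *non-degenerate* if $-s_1<\xi(p)<s_2$ on $\mathcal N^\bullet$.

We use the maximum principle in the following form. If a grid function $z$ is non-positive on $\partial\Omega$ and $\Delta_hz\ge0$ wherever $z>0$, then $z\le0$.

Define $g_p\in\mathcal S_j$ by $-h^2\Delta_hg_p(q)=\delta_{pq}$, that is, $a(g_p,v)=hv(p)$ for all $v\in\mathcal S_j$. The Green's function of $\mathbb Z^3$ decays like $1/|n|$, see [11]. Comparison with it gives
$$0\le g_p(q)\le\frac{Ch}{h+|p-q|},\qquad 0\le W-g_p(p)\le\frac{Ch}{\operatorname{dist}(p,\partial\Omega)}.\tag{2.2}$$

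By (A1), $|u-\theta_0|\ge c\operatorname{dist}(\cdot,\Gamma)$. Moreover, for fixed $M$, $0\le l\le k$ and any cube $Q$ of level $l$,
$$\#\{p\in Q\cap h_k\mathbb Z^3\mid\operatorname{dist}(p,\Gamma)\le Mh_k\}\le C_M\,4^{k-l}.\tag{2.3}$$

The first lemma uses a comparison argument of the kind employed by Nochetto [13].

**Lemma 2.1** *For all admissible thresholds,*
$$\|u_j-u\|_{L^\infty}\le Ch,\qquad\|u_j-u\|_{H^1}\le Ch.\tag{2.4}$$
*The first estimate does not need (A1). For neighboring lattice points $p,q$ in a fixed compact subset of $\Omega$,*
$$u_j(q)-u_j(p)=\nabla u(p)\cdot(q-p)+O(h^{5/4}).\tag{2.5}$$

**Proof.** Let $Ru\in\mathcal S_j$ be the Ritz projection of $u$. Since the off-diagonal stiffness entries are non-positive and $u\in W^{2,q}$ with $q>3$, we have $\|Ru-u\|_{L^\infty}\le Ch$ by Ciarlet and Raviart [4]. The function $e=u_j-Ru$ satisfies $\Delta_he=\xi-\bar\xi$, where $\bar\xi(p)=h^{-3}\int\xi^*\lambda_p^{(j)}dx$. Choose $M$ such that
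$$|(u(x)-\theta_0)-(Ru(p)-\theta_p)|\le Mh,\qquad x\in\operatorname{supp}\lambda_p^{(j)}.$$
If $e(p)>Mh$, then $\xi(p)\ge\bar\xi(p)$ by monotonicity of $\partial\Phi$. The maximum principle yields $e\le Mh$, and $e\ge-Mh$ follows in the same way. This proves the first estimate. In particular, $\xi$ and $\Delta_hu_j$ are bounded.

Except at $O(h^{-2})$ nodes within $Ch$ of $\Gamma$, the arguments of $\partial\Phi$ that enter $\xi(p)$ and $\bar\xi(p)$ have the same sign, so that $|\xi(p)-\bar\xi(p)|\le Ch$. Therefore $a(e,e)\le Mh^4\sum_p|\xi(p)-\bar\xi(p)|\le Ch^2$, which proves the second estimate.

Finally, we use the interior estimate for difference quotients (cf. Brandt [3]). If $|w|\le A$ and $|\Delta_hw|\le B$ on a cube with center $p$ and half-side $r\ge4h$, then $|w(q)-w(p)|\le Ch(A/r+Br)$. Take $r=h^{1/2}$, and let $w$ be $u_j$ minus the linear Taylor polynomial of $u$ at $p$. Then $A\le C(h+r^{3/2})$ and $B\le C$, which gives (2.5). ∎

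We set
$$Z(t)=\{p\in\mathcal N_j\mid|u_j(p)-\theta_0|\le th\},\qquad\langle\varphi\rangle=\int_\Gamma\frac{\varphi}{|\nabla u|}\,dS .$$
By (2.4), there is a constant $M_0$ such that the deterministic set
$$\Sigma=\{p\in\mathcal N_j\mid\operatorname{dist}(p,\Gamma)\le M_0h\}$$
contains $Z(\sigma+1)$, and hence $\mathcal N^\bullet$, for all admissible thresholds. Note that $\#\Sigma\le Ch^{-2}$. The next lemma is an equidistribution statement of Weyl's type.

**Lemma 2.2** *Assume (A1) and (A2). For $t>0$ and $\varphi\in C(\overline\Omega)$,*
$$h^2\sum_{p\in Z(t)}\varphi(p)\to2t\langle\varphi\rangle,\qquad j\to\infty,$$
*uniformly for admissible thresholds.*

**Proof.** We may take $\varphi\ge0$. By approximating the indicator function of $[-t,t]$ from above and below, it suffices to prove
$$h^2\sum_p\varphi(p)\,\chi\big((u_j(p)-\theta_0)/h\big)\to\langle\varphi\rangle\int\chi,\qquad\chi\in C_c(\mathbb R).\tag{2.6}$$
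Using a partition of unity and permuting coordinates, we may assume that $\varphi$ is supported in an open box in which $|\partial_3u|\ge c$ and $\Gamma$ is a $C^1$ graph $x_3=\zeta(x')$. Put $d(x')=\partial_3u(x',\zeta(x'))$.

For $p'\in h\mathbb Z^2$, let $p=(p',p_3)$ be a node closest to $(p',\zeta(p'))$, and define
$$hy(p')=p_3-(u_j(p)-\theta_0)/d(p').$$
By (2.4), $hy(p')=\zeta(p')+O(h)$. For bounded $|n-y(p')|$ and fixed $m\in\mathbb Z^2$, estimate (2.5) gives, uniformly,
$$\frac{u_j(p',hn)-\theta_0}{h}=d(p')(n-y(p'))+o(1),\qquad y(p'+hm)=y(p')+m\cdot\nabla\zeta(p')+o(1).$$
The left side of (2.6) therefore equals $h^2\sum_{p'}F(p',y(p'))+o(1)$, where
$$F(x',y)=\varphi(x',\zeta(x'))\sum_{n\in\mathbb Z}\chi\big(d(x')(n-y)\big).$$

The function $F$ is continuous and $1$-periodic in $y$. Since $dx'/|d|=dS/|\nabla u|$, its mean over $y$ contributes the right side of (2.6). By Fejér's theorem, it remains to show that
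$$S_j=h^2\sum_{p'}\psi(p')e^{2\pi i\,n\,y(p')}\to0$$
for integers $n\ne0$ and continuous, compactly supported $\psi$. Replace $p'$ by $p'+hm$ in the sum and average over $m\in\{1,\dots,N\}^2$. This yields
$$\limsup_j|S_j|\le\int|\psi(x')|\;\Big|N^{-2}\sum_me^{2\pi i\,n\,m\cdot\nabla\zeta(x')}\Big|\,dx'.$$
By (A2), $n\nabla\zeta\notin\mathbb Z^2$ almost everywhere. Hence the integral tends to zero as $N\to\infty$. ∎

The events $p\in\mathcal N^\bullet$ are coupled through (2.1). To deal with this, we fix $P\subset\mathcal N_j$ and prescribe $\xi$ on $P$. For $t\in\mathbb R^P$, let $w(t)\in\mathcal S_j$ minimize
$$\mathcal J(v)+h^3\sum_{q\notin P}\Phi(v(q)-\theta_q)+h^3\sum_{p\in P}t_pv(p).$$
This function does not depend on the thresholds in $P$. By (2.1) and uniqueness, $u_j=w(\xi|_P)$, and
$$P\subset\mathcal N^\bullet\iff(\theta_p)_{p\in P}=w(t)|_P\ \text{ for some }t\in[-s_1,s_2]^P.\tag{2.7}$$
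The resulting bound is analogous to the estimates of Wegner [17] and Minami [12] for random Schrödinger operators.

**Lemma 2.3** *For random thresholds and every $P\subset\mathcal N_j$,*
$$\mathbb P(P\subset\mathcal N^\bullet)\le\rho^{\#P},\qquad\rho=\frac{WLh}{2\sigma}.$$
*The same bound holds conditionally on the thresholds outside $P$. Moreover, (1.2) is almost surely non-degenerate.*

**Proof.** Fix the thresholds outside $P$. Partition $\mathbb R^P$ into finitely many Borel sets according to the signs ($-$, $0$ or $+$) of $w(t)(q)-\theta_q$, $q\notin P$.

On each set, $w(t)$ minimizes a quadratic functional over a fixed translate of a subspace $V\subset\mathcal S_j$. The Hessian is $a+b$, with a fixed positive semidefinite form $b$. Hence $t\mapsto w(t)|_P$ agrees there with an affine map. Its matrix is $-B$, where
$$B_{pq}=h^3(a+b)(r_p,r_q)$$
and $r_p\in V$ represents evaluation at $p$ with respect to $a+b$.

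By (2.2), $v(p)^2\le Wh^{-1}a(v,v)$ for all $v\in\mathcal S_j$, so $B_{pp}\le Wh^2$. Hadamard's inequality gives $0\le\det B\le(Wh^2)^{\#P}$. The set of thresholds described by (2.7) thus has volume at most $(WLh^2)^{\#P}$. Their joint density is at most $(2\sigma h)^{-\#P}$, and the bound follows.

For $P=\{p\}$, degeneracy at $p$ requires $\theta_p=w(-s_1)(p)$ or $\theta_p=w(s_2)(p)$. This has probability zero. ∎

We now show that the bound is asymptotically attained for single nodes. Let $P=\{p\}$, $t<t'$ and $z=w(t)-w(t')$. Then $\Delta_hz(p)=t-t'$, and $z\,\Delta_hz\ge0$ at all other nodes. The maximum principle, applied first to $-z$ and then to $z-(t'-t)h^2g_p$, yields
$$0\le w(t)-w(t')\le(t'-t)h^2g_p .\tag{2.8}$$

Since $\xi$ is bounded, there is a constant $C_1$ with two properties. An admissible change of one threshold changes $u_j$ by at most $C_1h^2$, and $|w(t)-u_j|\le C_1h^2$ for $t\in[-s_1,s_2]$. By (2.7) and (2.8), $p$ is critical exactly if $\theta_p$ lies in the interval
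$$\Theta_p=[\,w(s_2)(p),\,w(-s_1)(p)\,].$$
Its length satisfies $|\Theta_p|\le WLh^2$.

**Lemma 2.4** *For random thresholds, large $j$ and $p\in\Sigma$,*
$$\mathbb E\big(WLh^2-|\Theta_p|\big)\le Cjh^3 .$$

**Proof.** Put $z=w(-s_1)-w(s_2)$. Green's representation gives
$$|\Theta_p|=z(p)=Lh^2g_p(p)-h^2\sum_{q\ne p}g_p(q)\Delta_hz(q).$$
For $q\ne p$, (2.8) and the mean value property of $g_p$ at $q$ imply $\Delta_hz(q)\le6Lg_p(q)$.

Let $\mathcal N'=\{q\in\mathcal N_j\mid|u_j(q)-\theta_q|\le C_1h^2\}$. If $q\notin\mathcal N'$ and $q\neq p$, then $w(-s_1)(q)$ and $w(s_2)(q)$ lie strictly on the same side of $\theta_q$. In this case $\Delta_hz(q)\le Cz(q)\le Ch^2g_p(q)$. Using (2.2), which implies $\sum_qg_p(q)^2\le C/h$, we obtain
$$WLh^2-|\Theta_p|\le Ch^2\Big(h+\sum_{q\in\mathcal N'}g_p(q)^2\Big).$$

For large $j$, $\mathcal N'\subset\Sigma$. Given the other thresholds, the condition $q\in\mathcal N'$ confines $\theta_q$ to an interval of length $3C_1h^2$. Hence $\mathbb P(q\in\mathcal N')\le Ch$. Finally, $\sum_{q\in\Sigma}g_p(q)^2\le Cj$ by (2.2) and (2.3). ∎

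**Theorem 2.1** *Assume (A1) and (A2), and let the thresholds be random. Then, for every $\varphi\in C(\overline\Omega)$,*
$$h\sum_{p\in\mathcal N^\bullet}\varphi(p)\;\to\;WL\int_\Gamma\frac{\varphi}{|\nabla u|}\,dS$$
*in mean square as $j\to\infty$.*

**Proof.** We may assume $\varphi\ge0$. Denote the left side by $X_j$.

Let $0<t<\sigma$. For large $j$, $p\in Z(t)$ implies $\Theta_p\subset[\theta_0-\sigma h,\theta_0+\sigma h]$. Since $\Theta_p$ is independent of $\theta_p$, Lemma 2.4 gives
$$\mathbb P(p\in\mathcal N^\bullet)\ge\frac{\mathbb E\big(\mathbf 1_{p\in Z(t)}|\Theta_p|\big)}{2\sigma h}\ge\rho\,\mathbb P(p\in Z(t))-Cjh^2,\qquad p\in\Sigma .$$
Summing over $\Sigma$ and using Lemma 2.2, we find
$$\liminf_j\mathbb EX_j\ge(t/\sigma)\,WL\langle\varphi\rangle .$$

Now let $t>\sigma$ and $p\ne q$, and fix all thresholds except $\theta_p,\theta_q$. Suppose both nodes are critical for some admissible $\theta_p,\theta_q$. Then, for large $j$, both belong to $Z(t)$ for all admissible $\theta_p,\theta_q$. The conditional form of Lemma 2.3 thus yields
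$$\mathbb P(p,q\in\mathcal N^\bullet)\le\rho^2\,\mathbb P(p,q\in Z(t)).$$
The diagonal terms contribute $O(h^2\rho\,\#\Sigma)=O(h)$ to $\mathbb EX_j^2$. By Lemma 2.2,
$$\limsup_j\mathbb EX_j^2\le\big((t/\sigma)\,WL\langle\varphi\rangle\big)^2.$$
Letting $t\to\sigma$ in both estimates proves the assertion. ∎

The multigrid analysis needs information at all scales. For $1\le l\le k\le j$, let $n_{kl}$ be the largest number of points of $\mathcal N_k^\bullet=\mathcal N^\bullet\cap\mathcal N_k$ in a cube of level $l$. For $K\in\mathbb N$, we call $\mathcal N^\bullet$ *$K$-sparse* if
$$n_{kl}\le K\big(1+h^{1/3}2^{k-l}+h\,4^{k-l}\big),\qquad1\le l\le k\le j.\tag{2.9}$$
This implies $n_{kl}\le3K2^{k-l}$ and $\#\mathcal N^\bullet\le12K/h$. We call $\mathcal N^\bullet$ *$\delta$-spread* if it meets at least $\delta/h$ cubes of level $\lceil j/2\rceil$.

**Theorem 2.2** *Assume (A1), and let the thresholds be random. There is a $K$, independent of $j$, such that $\mathcal N^\bullet$ is $K$-sparse with probability at least $1-h^2$.*

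*If (A2) also holds, there is a $\delta>0$ such that $\mathcal N^\bullet$ is $\delta$-spread with probability tending to one.*

**Proof.** For a deterministic set $D\subset\mathcal N_j$ and real $n>0$ with $n\ge e\rho\,\#D$, Lemma 2.3 gives
$$\mathbb P\big(\#(D\cap\mathcal N^\bullet)\ge n\big)\le\binom{\#D}{\lceil n\rceil}\rho^{\lceil n\rceil}\le\Big(\frac{e\rho\,\#D}{n}\Big)^n.\tag{2.10}$$

Let $Q$ be a cube of level $l$, and put $D=\Sigma\cap\mathcal N_k\cap Q$ and $r=2^{k-l}$. By (2.3), $\rho\,\#D\le C_0hr^2$. Choose $K\ge\max\{2eC_0,72\}$, and let $n$ be the right side of (2.9). The base in (2.10) is then at most $\frac12\min\{1,hr^2\}$.

If $r\le h^{-5/12}$, the probability is at most $h^{K/6}$. Otherwise $n\ge K2^{j/12}\ge Kj/12$, and the probability is at most $h^{K/12}$. Both bounds are at most $h^6$. There are at most $2j\,8^j\le h^{-4}$ triples $(k,l,Q)$, which proves the first assertion.

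For the second, Theorem 2.1 provides $c_0>0$ such that $\#\mathcal N^\bullet\ge c_0/h$ with probability tending to one. By (2.3), at most $C_2/h$ cubes of level $\lceil j/2\rceil$ meet $\Sigma$, and each contains at most $C_2/h$ points of $\Sigma$. The points of $\Sigma$ in a family of at most $\delta/h$ such cubes form a set $D$ with $\rho\,\#D\le C_3\delta/h$.

By (2.10), for small $\delta$ the probability that some such family contains at least $c_0/h$ critical nodes is at most
$$2^{C_2/h}\,(eC_3\delta/c_0)^{c_0/h}.$$
This tends to zero if $\delta$ is small enough. ∎

The randomness is needed to control correlations between the nodes. The abundance of critical nodes does not depend on it, as the following bound for the unperturbed scheme shows.

**Proposition 2.1** *Let $\mathcal N^\bullet(\theta)$ be the critical set for the constant threshold $\theta_p=\theta$. Let $u',u''$ solve (1.1) for thresholds $\theta'<\theta''$. Then, without (A1) or (A2),*
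$$\liminf_{j\to\infty}\int_{\theta'}^{\theta''}h\,\#\mathcal N^\bullet(\theta)\,d\theta\;\ge\;WL\;\big|\{u'>\theta',\ u''<\theta''\}\big| .$$

**Proof.** Let $u_{j,\theta},\xi_\theta$ solve (2.1) for the threshold $\theta$, and put $v_\theta=u_{j,\theta}-\theta$. For $s<t$, the maximum principle gives $v_t\le v_s$. It follows that $\xi_t\le\xi_s$. Indeed, where $v_t<v_s$ this is the monotonicity of $\partial\Phi$, and where $v_t=v_s$ we have $\xi_t-\xi_s=\Delta_h(v_t-v_s)\le0$.

If $v_s(p)>0>v_t(p)$, then
$$t-s>(u_{j,t}-u_{j,s})(p)=h^2\sum_qg_p(q)(\xi_s-\xi_t)(q)\ge Lh^2g_p(p).$$
Hence every node with $v_{\theta'}(p)>0>v_{\theta''}(p)$ is critical on a subinterval of $[\theta',\theta'']$ of length at least $Lh^2g_p(p)$. By (2.4), for large $j$ this applies to all nodes in a given compact subset of $\{u'>\theta',u''<\theta''\}$. Sum over these nodes, use (2.2), and exhaust the open set. ∎

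# Chapter 3. Monotone Multigrid Methods

Subtracting $\sum_p\theta_p\lambda_p^{(j)}$ from the unknown turns (1.2) into the problem treated in [9], with threshold zero and a modified load. Both multigrid methods therefore apply without change. We recall their asymptotic form.

Let $\mathcal S^\circ$ consist of the functions in $\mathcal S_j$ that vanish on $\mathcal N^\bullet$, and put
$$a_*(v,w)=a(v,w)+h^3\sum_pc_pv(p)w(p),\qquad\|v\|^2=a_*(v,v).$$
Here $c_p=a_1$, $0$ or $a_2$ according to whether $u_j(p)$ lies below, at or above $\theta_p$. This norm is uniformly equivalent to the $H^1$ norm on $\mathcal S_j$.

For $v\in\mathcal S_k$, let $I_kv\in\mathcal S_k$ be obtained by setting the nodal values on $\mathcal N_k^\bullet$ to zero. Put $T_k=I_j\cdots I_{k+1}$ and $T_j=\mathrm{id}$. The two sets of search directions are
$$\begin{aligned}
\Lambda_{\rm std}&=\{\lambda_p^{(k)}\mid 1\le k\le j,\ p\in\mathcal N_k,\ \lambda_p^{(k)}=0\text{ on }\mathcal N^\bullet\},\\
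\Lambda_{\rm trc}&=\{\tilde\lambda_p^{(k)}=T_k\lambda_p^{(k)}\mid 1\le k\le j,\ p\in\mathcal N_k\setminus\mathcal N^\bullet\}.
\end{aligned}$$
Let $E_{\rm std},E_{\rm trc}:\mathcal S^\circ\to\mathcal S^\circ$ be the error operators of successive minimization of $\|\cdot\|$ in these directions, ordered from fine to coarse.

If (1.2) is non-degenerate, then for every initial iterate the errors of the respective method eventually lie in $\mathcal S^\circ$ and are propagated by this operator. This is [9, Theorem 2.2 and Chapter 3], and that reduction does not depend on the space dimension. For random thresholds it applies almost surely, by Lemma 2.3.

We begin with an abstract lemma. Its first inequality belongs to the standard theory of subspace correction [18].

**Lemma 3.1** *Let $\mu_1,\dots,\mu_N$ span $\mathcal S^\circ\neq\{0\}$, with $\|\mu_\alpha\|=1$, and let $E$ be the associated error operator. Let $\gamma$ be the spectral norm of the matrix $(|a_*(\mu_\alpha,\mu_\beta)|)$. Let $\kappa$ be the least constant such that each $v\in\mathcal S^\circ$ can be written as $\sum y_\alpha\mu_\alpha$ with $|y|^2\le\kappa\|v\|^2$. Then*
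$$\|E\|^2\le1-\frac1{\gamma^2\kappa},\qquad\|E^\nu\|\ge1-\frac{2\nu}\kappa,\quad\nu\ge1 .$$

**Proof.** Let $G$ be the Gram matrix and $B$ its lower triangle, including the diagonal. A sweep applied to $e$ subtracts $\sum z_\alpha\mu_\alpha$, where $(Bz)_\alpha=a_*(e,\mu_\alpha)$, and $\|e\|^2-\|Ee\|^2=|z|^2$. Writing $e=\sum y_\alpha\mu_\alpha$ with $|y|^2\le\kappa\|e\|^2$, we get
$$\|e\|^2=y^TBz\le\sqrt\kappa\,\|e\|\,\gamma|z| .$$
This proves the first inequality. In particular, $I-E$ is invertible.

Let $v\ne0$ attain $\kappa$, and choose $e$ with $(I-E)e=v$. Then $v=\sum z_\alpha\mu_\alpha$, and
$$a_*(e,v)=z^TBz=\tfrac12\big(|z|^2+z^TGz\big)\ge\tfrac12\kappa\|v\|^2 .$$
Hence $\|v\|\le2\|e\|/\kappa$. The second inequality follows from $\|e-E^\nu e\|\le\nu\|v\|$. ∎

Up to constant factors, $\gamma$ and $\kappa$ can be computed with any scaling for which $c\le\|\mu_\alpha\|\le C$. We use $\psi_{k,p}=h_k^{-1/2}\lambda_p^{(k)}$. The coefficients of $v\in\mathcal S_k$ in this basis have the Euclidean norm
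$$|v|_k=\Big(h_k\sum_{p\in\mathcal N_k}v(p)^2\Big)^{1/2},$$
and $|v|_k\le2|v|_{k-1}$ for $v\in\mathcal S_{k-1}$.

The classical multilevel splitting theorem, see [2], states that each $v\in\mathcal S_j$ has a decomposition
$$v=\sum_{k=1}^jv_k,\qquad v_k\in\mathcal S_k,\qquad\sum_k|v_k|_k^2\le C\|v\|^2.\tag{3.1}$$
We write $\bar v_k=v_1+\dots+v_k$. We also need the strengthened Cauchy–Schwarz inequality in an entrywise form.

**Lemma 3.2** *The matrix $A=(|a_*(\psi_{k,q},\psi_{l,p})|)$ has spectral norm at most $C$.*

**Proof.** Consider a block with $l\le k$. The entry $a(\psi_{k,q},\psi_{l,p})$ is $O(2^{-3(k-l)/2})$. It vanishes unless $q$ lies on a face of $\mathcal T_l$ in $\operatorname{supp}\lambda_p^{(l)}$. There are thus $O(1)$ non-zero entries for each $q$ and $O(4^{k-l})$ for each $p$. Schur's test bounds this part of the block by $C2^{-(k-l)/2}$.

The mass term has entries $O(h_k^{5/2}h_l^{-1/2})$, with $O(1)$ non-zero entries for each $q$ and $O(8^{k-l})$ for each $p$. It contributes at most $Ch_kh_l\le C2^{-(k-l)}$. Summation over $k-l$ completes the proof. ∎

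We now turn to the truncated method. The operators $I_k$ decrease non-negative functions and keep them non-negative. For $p\in\mathcal N_l\setminus\mathcal N^\bullet$, induction over the levels therefore gives
$$\tilde\lambda_p^{(l)}=\lambda_p^{(l)}-\sum_{k>l}\ \sum_{q\in\mathcal N_k^\bullet\setminus\mathcal N_{k-1}}d_q\,\lambda_q^{(k)},\qquad0\le d_q\le\lambda_p^{(l)}(q).\tag{3.2}$$
The function $I_k\cdots I_{l+1}\lambda_p^{(l)}\in\mathcal S_k$ is non-negative and equals one at $p$. Consequently,
$$\tilde\lambda_p^{(l)}\ge\tilde\lambda_p^{(k)}\ge0,\qquad l\le k\le j.\tag{3.3}$$

The whole effect of truncation is controlled by the matrix $Y$ with entries
$$Y_{(k,q),(l,p)}=\begin{cases}2^{(l-k)/2}\lambda_p^{(l)}(q),&l\le k,\ q\in\mathcal N_k^\bullet,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 3.3** *If $\mathcal N^\bullet$ is $K$-sparse, then $Y$ has spectral norm at most $C\sqrt K$.*

**Proof.** The block $(k,l)$ has row sums at most $2^{(l-k)/2}$ and column sums at most $8n_{kl}2^{(l-k)/2}$. By Schur's test and (2.9), its norm is at most
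$$\sqrt{8K}\,\big(2^{-(k-l)/2}+h^{1/6}+2^{-(j-k)/2}\,2^{-l/2}\big).$$
Each of the three terms defines a uniformly bounded matrix in the indices $l\le k$. The first is a summable convolution. The second has norm at most $jh^{1/6}$. The third is dominated by the outer product of two square summable sequences. ∎

Recursive truncation could shrink a coarse grid function to a fine grid function. Sparsity prevents this.

**Lemma 3.4** *If $\mathcal N^\bullet$ is $K$-sparse, then $\|\tilde\lambda_p^{(l)}\|^2\ge c_Kh_l$ for all $p\in\mathcal N_l\setminus\mathcal N^\bullet$, with $c_K>0$.*

**Proof.** The function is supported in $Q=p+[-h_l,h_l]^3$. By the inequalities of Cauchy–Schwarz and Friedrichs, it suffices to show that its integral is at least $c_Kh_l^3$.

Choose $m\in\mathbb N$ with $4^m\ge16K$, and put $N=(24K+1)m$. If $j-l\le3N$, the claim follows from (3.3) with $k=j$.

Otherwise $2^N\le h^{-1/3}$, and (2.9) shows that $Q$ contains at most $24K$ points of $\mathcal N^\bullet_{l+N}$. Hence there is a level $k=l+im$, $0\le i\le24K$, for which $Q$ contains no point of $\mathcal N^\bullet_{k+m}\setminus\mathcal N_k$. By (3.3), and by (3.2) on level $k$,
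$$\int\tilde\lambda_p^{(l)}\ge\int\tilde\lambda_p^{(k)}\ge h_k^3-\sum_{s>m}24K\,2^s\,(2^{-s}h_k)^3=(1-8K4^{-m})h_k^3\ge\tfrac12h_k^3 .$$
Since $h_k\ge2^{-N}h_l$, the claim follows. ∎

**Theorem 3.1** *If $\mathcal N^\bullet$ is $K$-sparse, then*
$$\|E_{\rm trc}\|\le1-c,$$
*where $c>0$ depends only on $K,a_1,a_2$. Under (A1) and for random thresholds, this estimate holds with probability at least $1-h^2$, with $c$ independent of $j$.*

**Proof.** Put $\tilde\psi_{l,p}=h_l^{-1/2}\tilde\lambda_p^{(l)}$. By (3.2), this function is a combination of the $\psi_{k,q}$ whose coefficients are bounded in modulus by the corresponding column of $I+Y$. Hence the matrix $(|a_*(\tilde\psi_\alpha,\tilde\psi_\beta)|)$ is bounded entrywise by a submatrix of $(I+Y)^TA(I+Y)$. Lemmas 3.2–3.4 now give $c\le\|\tilde\psi_\alpha\|\le C$ and $\gamma\le C$.

To bound $\kappa$, decompose $v\in\mathcal S^\circ$ according to (3.1), and let $x$ be the resulting coefficient vector with respect to the $\psi_{k,p}$. Put $r_k=\bar v_k-I_k\bar v_k$ and $r_0=0$. The coefficient of $\psi_{k,q}$ in $r_k$ is $(Yx)_{k,q}$. Thus
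$$\sum_k|r_k|_k^2=|Yx|^2\le C\|v\|^2 .$$
Since $T_{k-1}=T_kI_k$ and $I_jv=v$, telescoping the functions $T_kI_k\bar v_k$ gives
$$v=\sum_{k=1}^jT_kI_k(v_k+r_{k-1}).$$
The $k$-th term is a combination of the $\tilde\psi_{k,p}$ with coefficient norm
$$|I_k(v_k+r_{k-1})|_k\le|v_k|_k+2|r_{k-1}|_{k-1}.$$
Hence $\kappa\le C$. The assertions follow from Lemma 3.1 and Theorem 2.2. ∎

By the Borel–Cantelli lemma, under (A1) and for random thresholds we thus have $\sup_j\|E_{\rm trc}\|<1$ almost surely. The standard method behaves differently on the same critical sets.

**Theorem 3.2** *Assume (A1). For all admissible thresholds,*
$$\|E_{\rm std}\|\le1-ch^{1/2}.\tag{3.4}$$
*If $\mathcal N^\bullet$ is also $K$-sparse and $\delta$-spread, then*
$$\|E_{\rm std}^\nu\|\ge1-C\nu h^{1/2},\qquad\nu\ge1,\tag{3.5}$$
*where $C$ depends in addition on $K$ and $\delta$. Under (A1) and (A2) and for random thresholds, (3.5) holds with probability tending to one.*

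**Proof.** Lemma 3.2 gives $\gamma\le C$. By Lemma 3.1 and Theorem 2.2, it suffices to bound $\kappa$ above and below by multiples of $h^{-1/2}$.

*Upper bound.* Let $\mathcal B_k$ be the set of $p\in\mathcal N_k$ such that $\lambda_p^{(k)}(q_p)>0$ for some $q_p\in\mathcal N^\bullet$. Let $V_k$ be the span of the remaining basis functions of level $k$. The refinement relation has non-negative coefficients, so $V_{k-1}\subset V_k$.

Decompose $v\in\mathcal S^\circ$ according to (3.1), and this time put $r_k=\sum_{p\in\mathcal B_k}\bar v_k(p)\lambda_p^{(k)}$. Then $r_0=r_j=0$ and $\bar v_k-r_k\in V_k$. Consequently,
$$v=\sum_{k=1}^j(v_k-r_k+r_{k-1}),\qquad v_k-r_k+r_{k-1}\in V_k .\tag{3.6}$$

We estimate $|r_k|_k$ in two ways. First, $\mathcal B_k$ lies within $Ch_k$ of $\Gamma$. For $l\le k$, (2.3) gives
$$h_k\sum_{p\in\mathcal B_k}v_l(p)^2\le Ch_k4^{k-l}h_l^{-1}|v_l|_l^2=C2^{k-l}|v_l|_l^2 .$$
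Hence $|r_k|_k\le C2^{k/2}\|v\|$.

Second, $v(q_p)=0$ implies
$$\bar v_k(p)=\big(\bar v_k(p)-\bar v_k(q_p)\big)-\sum_{l>k}v_l(q_p).$$
The points $p$ and $q_p$ lie in a common tetrahedron of $\mathcal T_k$. Together with Lemma 3.2, this gives
$$h_k\sum_{p\in\mathcal B_k}|\bar v_k(p)-\bar v_k(q_p)|^2\le C\|\bar v_k\|^2\le C\|v\|^2 .$$
For $l>k$, a basis function of level $l$ is non-zero at $q_p$ for boundedly many $p$. Therefore $h_k\sum_pv_l(q_p)^2\le C2^{l-k}|v_l|_l^2$. Hence $|r_k|_k\le C2^{(j-k)/2}\|v\|$.

Inserting both estimates into (3.6), we obtain
$$\kappa\le C\sum_{k=1}^j\min\{2^k,2^{j-k}\}\le Ch^{-1/2}.$$

*Lower bound.* We may assume that $j$ is large, since otherwise (3.5) holds after enlarging $C$. Let $k=\lceil j/2\rceil$, and let $D$ be the union of the cubes of level $k$ that meet $\mathcal N^\bullet$. Then $|D|\ge\delta h_k/2$, and $D$ lies within $Ch_k$ of $\Gamma$. Let $F(v)$ be the mean value of $v$ over $D$.

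We show that $F$ is small on the search directions. The following sums over $p$ extend over those nodes for which $\lambda_p^{(l)}\in\Lambda_{\rm std}$.

Let $l\le k$. Each such $\lambda_p^{(l)}$ has a zero in every cube of $D$, so $\lambda_p^{(l)}\le Ch_k/h_l$ on $D$. By (2.3), its support meets $D$ in a volume of at most $Ch_kh_l^2$, and at most $Ch_l^{-2}$ supports meet $D$. Thus $0\le F(\lambda_p^{(l)})\le Ch_kh_l$, and
$$\sum_pF(\psi_{l,p})^2\le Ch_k^2/h_l .$$

For $l>k$, we use $0\le F(\lambda_p^{(l)})\le h_l^3/|D|$ and $\sum_pF(\lambda_p^{(l)})\le1$. These give
$$\sum_pF(\psi_{l,p})^2\le Ch_l^2/h_k .$$
Summation over all levels yields
$$\sum_{l,p}F(\psi_{l,p})^2\le Ch_k\le Ch^{1/2}.\tag{3.7}$$

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\Gamma$, and let $\chi_j\in\mathcal S_j$ be its interpolant. The function
$$v=\chi_j-\sum_{q\in\mathcal N^\bullet}\lambda_q^{(j)}$$
belongs to $\mathcal S^\circ$. Since $\#\mathcal N^\bullet\le12K/h$, we have
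$$\|v\|^2\le C(1+h\,\#\mathcal N^\bullet)\le C,\qquad F(v)\ge1-h^3\,\#\mathcal N^\bullet/|D|\ge\tfrac12 .$$
By (3.7) and the Cauchy–Schwarz inequality, every representation $v=\sum y_{l,p}\psi_{l,p}$ by search directions satisfies $|y|^2\ge ch^{-1/2}$. Hence $\kappa\ge ch^{-1/2}$. ∎

The proof locates the difficulty at the middle level $j/2$, where the mesh size matches the spacing of the critical nodes. In the situation of (3.5), the number of standard cycles needed to halve every error in $\mathcal S^\circ$ is of exact order $h^{-1/2}$. A bounded number of truncated cycles achieves the same reduction.

# Chapter 4. Application to the Stefan Problem

Consider a backward Euler step of length $\tau$ for the two-phase Stefan problem with latent heat $L_0$, bounded data and homogeneous Dirichlet conditions. After division by $\tau$, it has the form (1.1) with $L=L_0/\tau$.

Suppose that the new interface is a sphere of radius $r$ inside $\Omega$, on which $|\nabla u|=G>0$. Such problems are obtained by prescribing a smooth $u$ and setting $f=-\Delta u+\Phi'(u-\theta_0)$. Conditions (A1) and (A2) hold. For fixed $\tau$ and random thresholds, Theorem 2.1 gives
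$$h\,\#\mathcal N^\bullet\;\to\;4\pi W\,\frac{L_0r^2}{\tau G}\approx3.176\,\frac{L_0r^2}{\tau G}.$$
Thus a fraction of order $h^2$ of all unknowns is critical, and these nodes alone cause the difference between the two rates in (1.4).

The results have three limitations. As in [9], the rates concern the iteration after the phases have been identified, and the length of the transient stage is not estimated. The lower bound (3.5) concerns the norms of the powers of $E_{\rm std}$, not its spectral radius. Finally, for the unperturbed thresholds $\theta_p=\theta_0$, we have proved (3.4) and Proposition 2.1, while Theorem 3.1 and (3.5) are conditional on the stated properties of $\mathcal N^\bullet$. Whether these properties hold without perturbation for typical $\theta_0$ remains open.
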